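# Lower Bounds on Processor Communications for the Iterates of EM-ML Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM-ML algorithm for Positron Emission Tomography (PET) is usually stopped early, so the image it delivers is the $K$-th iterate for some chosen $K$. When the system matrix is divided among processors, the direct computation synchronizes $K$ times. We prove two limits on what can be saved. Both hold for all randomized algorithms with unlimited local computation, provided each matrix entry is initially known to only one processor.

First, in the worst case, approximating the $K$-th iterate to *constant* accuracy takes $\Omega(KD\log K)$ bits when the number of tubes $D$ is at least $8K$ and at most a fixed power of $K$. With words of $O(\log K)$ bits, this is $\Omega(K)$ exchanges of a full projection vector. The hard instances have polynomial size, noise-free data and a uniform initial image.

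Second, in the limit of high accuracy, we bound the communication for each individual sparsity pattern whose rows and columns have more than $4K$ entries. For an $L\times L$ parallel-beam pattern cut in half, with variable entries and $K=o(L)$, the direct computation is optimal up to a factor $1+o(1)$.

# Chapter 1. Introduction and Overview

## 1.1 Positron Emission Tomography

A PET scanner counts photon pairs in $D$ detector tubes. From the counts $\boldsymbol n^*=\{n_d^*\}$ one estimates the emission intensities $\boldsymbol\lambda=\{\lambda_b\}$ of $B$ pixels. The scanner is described by the matrix $P=\{p_{bd}\}$ of probabilities that an emission at $b$ is recorded in $d$. An instance is *normalized* if $\sum_dp_{bd}=1$ for all $b$, $n_d^*>0$ for all $d$, and $\sum_dn_d^*=1$. It is *noise-free* if $\boldsymbol n^*=P^T\boldsymbol\lambda$ for some $\boldsymbol\lambda\ge0$.

## 1.2 EM-ML Algorithm

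The iteration of Shepp and Vardi [15] and Lange and Carson [12] is

$$
\lambda_d^{*k}=\sum_b\lambda_b^kp_{bd},\qquad
\phi_d^k=\frac{n_d^*}{\lambda_d^{*k}},\qquad
M_b^k=\sum_dp_{bd}\phi_d^k,\qquad
\lambda_b^{k+1}=\lambda_b^kM_b^k. \tag{1.1}
$$

It satisfies $\sum_b\lambda_b^{k+1}=\sum_dn_d^*$. Late iterates fit the noise, so the iteration count serves as a regularization parameter [17]. The object to be computed is therefore a particular iterate $\boldsymbol\lambda^K$.

If the rows of $P$ are divided among processors, every iteration calls for a *synchronization*, in which the processors exchange their contributions to $\boldsymbol\lambda^{*k}$. Olesen [13] lets them take several steps with outdated contributions. In those experiments, 80 synchronizations instead of 512 reproduce the fully synchronized images with relative squared error below $0.8\%$. The accompanying theory concerns the limit of a damped iteration. It does not determine how few synchronizations can reproduce $\boldsymbol\lambda^K$.

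Linear methods suggest that the saving could grow with $K$. On $[-1,1]$, the monomial $t^K$ is within $\delta$ of a polynomial of degree $O(\sqrt{K\log(1/\delta)})$ [14]. Thus the $K$-th Landweber iterate for noise-free data can be approximated, to a fixed fraction of the initial error, with $O(\sqrt K)$ synchronizations.

Work on distributed tomography has concentrated on making each synchronization cheaper [5, 8]. Communication lower bounds in the tradition of Hong and Kung [9], including recent ones for sparse matrices [3, 7], prescribe the arithmetic operations and optimize their placement. They do not cover a method that performs different arithmetic, as the method of [13] does.

Arjevani and Shamir [2] give multi-round lower bounds for convex minimization within a restricted class of algorithms. Vempala, Wang and Woodruff [18] give unrestricted bounds for solving linear systems and regression problems. Neither concerns a specified iterate. The closest technique is that of Abelson [1], who bounds the number of smooth real-valued messages by the rank of a mixed Hessian. We know of no earlier unrestricted lower bound for $\boldsymbol\lambda^K$ that grows with $K$.

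## 1.3 Objectives and Overview

We use the standard model of randomized communication [11]. There are two processors, $\mathcal P_1$ and $\mathcal P_2$; a larger machine is covered by dividing its processors into two groups. Each entry of $P$ is given to one processor, while $\boldsymbol n^*$ and $\boldsymbol\lambda^0$ are given to both. The processors share random bits and may evaluate arbitrary measurable functions of what they know. Each pixel value is reported by a designated processor.

An algorithm must succeed with probability at least $2/3$ on every admissible input. Its cost is the largest number of bits exchanged. The matrix is part of the input, so communication spent on preprocessing it is counted.

We obtain the following results:

1. A worst-case lower bound of order $K$ synchronizations at constant accuracy.
2. A lower bound for individual sparsity patterns at high accuracy, with a sharp leading term.

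**Constant accuracy.** Fix $\gamma>1$, let $K$ be large, and let $8K\le D\le K^\gamma$. We construct normalized, noise-free instances with at most $D$ tubes, a uniform initial image, and polynomially many pixels, whose rows are divided between the processors. After $K$ iterations a fixed region holds either at least $99\%$ or at most $1\%$ of the activity. Deciding which takes $\Omega(KD\log K)$ bits (Proposition 2.5.1).

With words of $O(\log K)$ bits, no method can therefore guarantee to save more than a constant factor in synchronizations. The main step is to show that EM-ML can run an internal clock and use it to send fresh information through a tube at every iteration.

**High accuracy.** Let the entries of $P$ vary freely on a given pattern, divided between the processors in any way. Suppose every row and column has at least $q>4K$ entries. Let $S_B$ pixels and $S_D$ tubes have at least $q$ entries on each processor. As the relative error $\delta$ tends to zero, at least

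$$
2KS_D+(2K-1)S_B-\frac{6K^2(B+D)}q-o(1)
$$

words of $\log_2(1/\delta)$ bits are needed (Proposition 3.3.2). The first two terms are exactly what the direct algorithm spends on these tubes and pixels.

# Chapter 2. Communication at Constant Accuracy

## 2.1 Introduction

We first show that a sign problem for inner products needs many bits. We then solve that problem with a small multiplicative network driven by external signals. Next we generate the signals inside the network. Finally we realize the network as an instance of (1.1).

In this chapter $\gamma$ is fixed and $K\to\infty$. Implied constants depend only on $\gamma$. Logarithms are natural unless marked otherwise.

## 2.2 Basic Properties and Definitions

A *network* has nodes $b$, each with a level $j(b)\in\{0,\dots,h\}$, an initial value $x_b^0>0$, and a nonempty set $\mathcal T_b$ of tubes. These sets are disjoint. One further tube, the *output*, belongs to no node.

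Each tube $d$ has a linear form $g_d(x)=\sum_ag_{da}x_a$ with nonnegative coefficients. If $d\in\mathcal T_b$, the form involves only $b$ and nodes of lower level. The tube also has a *drive* $f_d^k=f_{1d}^k+f_{2d}^k$, a sum of two nonnegative *shares*. Its *load* is $L_d^k=f_d^k+g_d(x^k)$, and the network evolves by

$$
x_b^{k+1}=x_b^k\sum_{d\in\mathcal T_b}\frac1{f_d^k+g_d(x^k)},\qquad 0\le k<K. \tag{2.1}
$$

The network is *tame* if $h=O(1)$ and there is $\Lambda=K^{O(1)}$ such that:

- there are at most $\Lambda$ tubes, and $x_b^k\le\Lambda$ throughout;
- all loads, initial values, nonzero coefficients and nonzero shares lie in $[1/\Lambda,\Lambda]$.

Node values are allowed to become exponentially small.

**Proposition 2.2.1** *Let $\tilde x^0,\dots,\tilde x^k$ be positive vectors with $|\log(\tilde x_b^0/x_b^0)|\le\varepsilon$ for all $b$. Suppose they satisfy each equation (2.1) up to a factor in $[e^{-\varepsilon},e^\varepsilon]$. Then*

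$$
|\log(\tilde x_b^k/x_b^k)|\le(k+1)^{h+1}\varepsilon\quad\text{for all }b.
$$

**Proof.** Consider a term $x_b/(f_d^k+g_d(x))$. Changing $\log x_b$ by at most $E$ changes its logarithm by at most $E$. So does changing the logarithms of all lower-level values by at most $E$. Sums of such terms inherit both properties.

Let $E_j^i$ be the largest logarithmic error at time $i$ on levels at most $j$, with $E_{-1}^i=0$. Then

$$
E_j^{i+1}\le E_j^i+E_{j-1}^i+\varepsilon.
$$

Induction gives $E_j^i\le(i+1)^{j+1}\varepsilon$. □

The proof also allows infinite drives, provided every node has a finite load at each step.

## 2.3 A Sign Problem

Give $u\in[-1,1]^N$ to $\mathcal P_1$ and $v\in[-1,1]^N$ to $\mathcal P_2$. Put $\tau=1/(NK^3)$, and call the pair *admissible* if

$$
\tau\le|\langle u,v\rangle|\le2\tau.
$$

The next proof is a continuous version of the discrepancy argument for inner products [6, 11].

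**Proposition 2.3.1** *For sufficiently large $N$ and $K$, finding the sign of $\langle u,v\rangle$ on admissible pairs takes at least $\frac12N\log_2K$ bits.*

**Proof.** Let $u,v$ be independent and uniform, and put $X=\langle u,v\rangle$. Each product $u_iv_i$ has the symmetric unimodal density $\frac12\log(1/|s|)$ on $[-1,1]$. Convolutions of symmetric unimodal densities are symmetric unimodal [20], so the density of $X$ is too.

Conditioning on all products but the first gives

$$
\Pr(|X|\le2\tau)\le\Pr(|u_1v_1|\le2\tau)\le\tfrac12.
$$

Since $|X|\le N$, the density of $X$ is at least $1/(4N)$ on $[-2\tau,2\tau]$.

Fix a nonzero smooth odd function $\psi$, supported in $\{1\le|s|\le2\}$ and nonnegative for $s>0$. Then $\mathbb E|\psi(X/\tau)|\ge c\tau/N$. Take an algorithm of cost $W$ and append its answer to the messages. For some choice of its random bits, its answer $\chi(u,v)\in\{-1,1\}$ satisfies

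$$
\mathbb E[\chi\,\psi(X/\tau)]\ge\frac{c\tau}{3N}. \tag{2.2}
$$

The messages partition the inputs into at most $2^{W+1}$ product sets $U\times V$, and $\chi$ is constant on each.

Write

$$
\psi(X/\tau)=\frac\tau{2\pi}\int\widehat\psi(\tau\omega)e^{i\omega X}\,d\omega.
$$

Here $\widehat\psi$ is integrable, and $|\widehat\psi(s)|=O(|s|)$ because $\psi$ is odd. Frequencies $|\omega|\le K$ contribute $O(\tau^2K^2)=O(\tau/(NK))$ to (2.2), which is negligible.

For $|\omega|>K$, Plancherel's theorem gives

$$
\left|\mathbb E\big[\mathbf 1_{U\times V}\,e^{i\omega X}\big]\right|
\le\left(\frac{\pi}{2|\omega|}\right)^{N/2}\Pr(U\times V)^{1/2}.
$$

Summing over the product sets by Cauchy–Schwarz, we obtain

$$
\frac1{N^2K^3}=\frac\tau N=O\big(2^{W/2}(2/K)^{N/2}\big).
$$

Hence $W\ge N\log_2(K/2)-O(\log(NK))$. □

## 2.4 A Network for the Sign Problem

Let $8K\le D\le K^\gamma$. Fix an odd integer $J>4\gamma+10$, and put

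$$
S=\lfloor D/8\rfloor,\qquad T=\left\lfloor\frac K{2J+4}\right\rfloor,\qquad N=ST,\qquad k_*=(J+1)T+1.
$$

Then $N=\Theta(KD)$ and $k_*\le K/2$. Index $u$ and $v$ by pairs $(s,k)$ with $1\le s\le S$ and $0\le k<T$.

**Proposition 2.4.1** *There is a network with $2S+2J+1$ tubes whose first shares depend only on $u$, whose second shares depend only on $v$, and whose other parameters are fixed. For admissible pairs it is tame, and*

$$
\log L_{\rm out}^{k_*}=-\frac{12\langle u,v\rangle}\tau+o(1),\qquad
L_{\rm out}^k\ge K^2\quad(k\ne k_*). \tag{2.3}
$$

**Proof.** The nodes are $y_0,\dots,y_J$. Node $y_i$ has level $i$ and initial value $1$. Define $\sigma>0$ by $\sigma^2=6S/(\tau T^J)$. Since $S\le K^\gamma$ and $1/\tau\le K^{\gamma+4}$,

$$
T^{J+2}\sigma^4=O(K^{4\gamma+10-J})=o(1). \tag{2.4}
$$

Node $y_0$ has $2S$ tubes $(s,\pm)$. Their forms are zero and their drives are

$$
f_{s,\pm}^k=2S\cdot
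\begin{cases}
1\pm\sigma(u_{sk}+v_{sk}),&k<T,\\
1+\sigma^2(\|u\|_2^2+\|v\|_2^2)/S,&k=T,\\
1,&k>T.
\end{cases}
$$

Each share takes half of the constant term together with the term in its own input.

For $k<T$, the multiplier of $y_0$ is

$$
\frac1S\sum_s\frac1{1-\sigma^2(u_{sk}+v_{sk})^2}.
$$

Thus $\log y_0^T=\sigma^2\|u+v\|_2^2/S+O(T\sigma^4)$. Step $T$ removes the two squared norms, leaving

$$
\log y_0^k=\frac{2\sigma^2}S\langle u,v\rangle+O(T^2\sigma^4)\qquad(k>T). \tag{2.5}
$$

At all times $\log y_0^k=O(T\sigma^2)=o(1)$.

Put $\Gamma=K^{J+2}$. For $i\ge1$, node $y_i$ has two tubes, with forms $y_{i-1}$ and $0$. Their drives are $(0,\Gamma)$ when $iT<k\le(i+1)T$, and $(\Gamma,1)$ otherwise. These fixed drives are assigned to the second share.

If $\Gamma$ were infinite, the multiplier of $y_i$ would be $1/y_{i-1}$ during these $T$ steps and $1$ at all others. Since $y_{i-1}$ is constant from time $iT+1$ on, the final values would satisfy $\log y_i=-T\log y_{i-1}$. By (2.4) and (2.5), and because $J$ is odd, we would have

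$$
\log y_J^{k_*}=-\frac{12\langle u,v\rangle}\tau+o(1),
$$

with $|\log y_i^k|\le24+o(1)$ throughout.

The finite $\Gamma$ changes each multiplier by a factor $1+O(1/\Gamma)$ as long as all $|\log y_i^k|\le25$. By Proposition 2.2.1 and induction on $k$, the resulting errors are $O(K^{J+1}/\Gamma)=o(1)$.

Give the output tube the form $y_J$, with drive $0$ at time $k_*$ and $\Gamma$ at all other times. This yields (2.3), and the bounds above give tameness. □

We now replace the drives by nodes. Initial values are only polynomially small, so a node cannot delay its arrival for long merely by starting small. Instead it first decays and then recovers, crossing the visible range in a single step. This is the familiar effect of a delayed loss of stability. The saturating recursion below is the Beverton–Holt map [4].

**Proposition 2.4.2** *Let $1\le t<K$ and $Q\ge4K$. Define*

$$
r_k=Q^{2-4(k+1)/t},\qquad
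w_{k+1}=\frac{w_k}{r_k+w_k},\qquad
e_{k+1}=\frac{e_k}{r_k+Qw_k},
$$

*with $w_0=Q^{-2}$ and $e_0=Q^{-1}$. Then $w_k\le1$, both denominators lie in $[Q^{-2},2Q^2]$, and*

$$
|e_k-\mathbf 1_{\{k=t\}}|\le4K/Q\qquad(0\le k\le K).
$$

**Proof.** Put $a_k=Q^{-2+2k(k+1-t)/t}$ and $A_k=1+a_1+\dots+a_k$. Then $a_{k+1}=a_k/r_k$. Also $a_k\le Q^{-2}$ for $k<t$, and $a_t=1$. Induction gives

$$
w_k=\frac{a_k}{A_k},\qquad
e_k=Qa_k\prod_{i=0}^{k-1}\left(1+\frac{Qa_{i+1}}{A_i}\right)^{-1}.
$$

In particular $w_k\le1$, and $e_k\le1/Q$ for $k<t$.

For $k=t$, every factor of the product except the last lies in $[1-1/Q,1]$, and $1\le A_{t-1}\le1+K/Q^2$. Therefore

$$
1-K/Q\le e_t\le1+K/Q^2.
$$

We have $w_t\ge1/3$, and $r_k\le Q^{-2}$ for $k\ge t$. Hence $w_k\ge1/3$ for all $k\ge t$, and $e_k\le4/Q$ for $k>t$.

The denominators are bounded below by $r_k\ge Q^{-2}$ before time $t$ and by $w_k\ge1/3$ from then on. The upper bound follows from $r_k\le Q^2$ and $w_k\le1$. □

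**Corollary 2.4.1** *There is a network with zero drives and $4K+2S+2J$ tubes that is tame and satisfies (2.3) for admissible pairs. Its nodes fall into two classes. The coefficients $g_{da}$ depend only on $u$ when $a$ is in the first class, and only on $v$ when $a$ is in the second. The initial values and the coefficients $g_{db}$ with $d\in\mathcal T_b$ are fixed.*

**Proof.** Add a node $o$ with initial value $1$ and form $x_o$, so that $x_o\equiv1$. For each $1\le t<K$, add nodes $r,w,e$ with one tube each, the initial values of Proposition 2.4.2, and the respective forms

$$
Q^{4/t}x_o,\qquad r+w,\qquad r+Qw.
$$

For $t=0$, add only a node $e$, with initial value $1$ and form $Qx_o$. Make two copies $e_1^{(t)},e_2^{(t)}$ of each pulse node $e$. This uses $4K-1$ tubes and four levels, which we place below the old ones.

In each old tube, replace the drive by the linear form

$$
\sum_{t=0}^{K-1}\big(f_{1d}^t\,e_1^{(t)}+f_{2d}^t\,e_2^{(t)}\big).
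$$

At time $k$ this differs from $f_d^k$ by at most $8K^2\Lambda/Q$, where $\Lambda$ belongs to the old network. While the old nodes stay within a factor $2$ of their former values, their recursions hold up to a factor $1+O(K^2\Lambda^2/Q)$.

Take $Q$ to be a sufficiently large power of $K$. Proposition 2.2.1 and induction show that all old values and loads change by a factor $1+o(1)$. Thus the network is tame. It satisfies (2.3), since the old output load was at least $\Gamma$ for $k\ne k_*$. The first class consists of the nodes $e_1^{(t)}$. □

## 2.5 The EM-ML Lower Bound

**Proposition 2.5.1** *For every $\gamma>1$ there are $c,C>0$ such that the following holds for all sufficiently large $K$ and all $8K\le D\le K^\gamma$. There is a family of PET instances with the same $B\le K^C$ pixels, the same set of at most $D$ tubes, the same data, and the same division of the rows of $P$ between two processors, such that:*

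1. *Every instance is normalized and noise-free, and its entries and counts are integer multiples of $1/B$.*
2. *For a fixed set $Z$ of pixels of $\mathcal P_2$, iteration (1.1) from $\lambda_b^0=1/B$ gives either $\sum_{b\in Z}\lambda_b^K\ge0.99$ or $\sum_{b\in Z}\lambda_b^K\le0.01$.*
3. *Every randomized algorithm that decides which case holds exchanges at least $cKD\log K$ bits.*

**Proof.** Take the network of Corollary 2.4.1, with its $\Lambda$ and $h$, and put $\varepsilon=K^{-h-2}$. We choose $\theta,\mu,\kappa,n_0,m$ in this order. Each is a negative power of $K$, sufficiently small in terms of $\Lambda$, $\varepsilon$ and its predecessors. We then choose a sufficiently large constant $\nu$ and put $1+\eta=K^{\nu/K}$. None of these choices depends on $u$ or $v$. We begin with a nonuniform initial image and make it uniform at the end.

*Pixels and tubes of the network.* Each node becomes a pixel, whose value we write as

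$$
\lambda_b^k=m\mu^{j(b)}\tilde x_b^k,\qquad \tilde x_b^0=x_b^0.
$$

For $d\in\mathcal T_b$, put $g_d'=g_d+\theta x_b$ and define

$$
p_{ad}=\kappa\mu^{-j(a)}g'_{da},\qquad n_d^*=\frac{m\mu^{j(b)}}{g'_{db}}.
$$

For the output tube, define $p_{a,\rm out}=\kappa\mu^{-j(a)}g_{{\rm out},a}$ and $n_{\rm out}^*=m\mu^{h+1}$. All these counts are at most $m/\theta$.

*The hot pixel and the reservoir.* Add a *sink* tube with count $n_0$, and a *main* tube whose count brings the total to $1$. Add two pixels, *hot* and *res*, with entries

$$
p_{\rm hot,main}=1-K^{-2},\qquad
p_{\rm hot,out}=\kappa\mu^{-h-1},\qquad
p_{\rm res,main}=\frac{1-K^{-2}}{1+\eta}.
$$

Choose $\kappa$ so that, for each pixel introduced so far, the entries in network tubes sum to at most $K^{-2}$.

*Spare pixels.* Put $\Phi=2\Lambda/(\theta\kappa)$. Give each network tube, including the output, a spare pixel with entry $1/(2\Phi)$ in that tube. Give the main tube and the sink one spare pixel each, with entry $1$. Complete every row to sum $1$ by an entry in the sink. The instance is now normalized.

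It is also noise-free. Put mass $2\Phi n_d^*$ on the spare pixel of each network tube, and mass $n_{\rm main}^*$ on the main spare. These masses explain all counts outside the sink. They contribute at most $2\Phi\Lambda m/\theta<n_0/2$ to the sink, and the spare pixel of the sink supplies the rest.

Start the hot pixel at $K^{-\nu}/200$ and every spare at $\lambda_{\rm hot}^0/K$. Give the reservoir the remaining mass, so that the total is $1$. Write $z^k=\lambda_{\rm hot}^k/\lambda_{\rm res}^k$.

*The trajectory.* We prove the following by induction on $k\le K$:

(i) $\tilde x^k$ is within a factor $2$ of $x^k$ in every coordinate.

(ii) $z^k\le e^{26}$.

(iii) The main spare is at most $2\lambda_{\rm hot}^k/K$, and no other spare exceeds its initial value.

Assume these up to time $k<K$. The total mass is $1$, so $\lambda_{\rm hot}^k+\lambda_{\rm res}^k=1-o(1)$ and $\lambda_{\rm res}^k\ge e^{-27}$. The reservoir's sink entry is at least $\eta/(1+\eta)\ge1/K$. Consequently

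$$
\phi_{\rm sink}^k\le e^{27}Kn_0\le K^{-2},\qquad \phi_{\rm main}^k=1+o(1).
$$

On a network tube $\lambda_d^{*k}\ge\kappa m/(2\Lambda)$, so $\phi_d^k\le\Phi$. Thus every spare other than the main one has multiplier at most $1$. The ratio of the main spare to the hot pixel grows by at most $(1-K^{-2})^{-1}$ per step. This proves (iii) at time $k+1$.

A tube $d\in\mathcal T_b$ contributes to $M_b^k$ exactly

$$
\frac1{g_d(\tilde x^k)+\theta\tilde x_b^k+s_d^k},\qquad 0\le s_d^k\le\frac{K^{-\nu}}{\kappa m},
$$

where $s_d^k$ comes from its spare pixel. Any other network tube containing $b$ is the output or belongs to a node of higher level. It contributes at most $2\mu\Lambda^2/\theta$. The sink contributes at most $\phi_{\rm sink}^k$.

Since $1/(2\Lambda)\le g_d(\tilde x^k)\le2\Lambda$, the relative error in (2.1) is

$$
O\left(\theta\Lambda^2+\frac{\mu\Lambda^4}\theta+\Lambda Kn_0+\frac{\Lambda K^{-\nu}}{\kappa m}\right).
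$$

Our order of choices makes this at most $\varepsilon/4$. Proposition 2.2.1 gives $\tilde x_b^{k+1}=(1+O(1/K))x_b^{k+1}$, which proves (i).

Dividing the multiplier of the hot pixel by that of the reservoir gives

$$
\frac{z^{k+1}}{z^k}
=(1+\eta)\left(1+\frac{1+o(1)}{g_{\rm out}(\tilde x^k)+\lambda_{\rm hot}^k/n_{\rm out}^*+s_{\rm out}^k}+O(K^{-2})\right).
$$

For $k\ne k_*$, the large bracket is $1+O(K^{-2})$ by (2.3). Since $k_*\le K/2$, it follows that $\lambda_{\rm hot}^{k_*}\le K^{-\nu/2}=o(n_{\rm out}^*)$. At time $k_*$ the bracket is therefore $(1+o(1))(1+1/L_{\rm out}^{k_*})$.

Now $L_{\rm out}^{k_*}\ge e^{-25}$ and $(1+\eta)^K=K^\nu$. Multiplying the brackets proves (ii) and completes the induction. It also gives

$$
z^K=\frac{1+o(1)}{200}\left(1+\frac1{L_{\rm out}^{k_*}}\right).
$$

If $\langle u,v\rangle>0$, then $L_{\rm out}^{k_*}\le e^{-11}$, so $z^K>250$ and $\lambda_{\rm hot}^K\ge0.99$. If $\langle u,v\rangle<0$, then $L_{\rm out}^{k_*}\ge e^{11}$, so $\lambda_{\rm hot}^K\le0.01$.

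*Rounding and the uniform start.* Let $B$ be a sufficiently large integer power of $K$. Round down to multiples of $1/B$ all entries outside the sink, all counts except the main count, and all initial values except the reservoir. Let the excepted quantities restore the sums.

Every nonzero number rounded is at least $K^{-O(1)}$, so the relative changes can be made smaller than $\varepsilon/100$. All estimates above survive. So does the noise-free representation, with its masses recomputed from the rounded numbers.

Replace each pixel $b$ by $B\lambda_b^0$ copies with the same row and initial value $1/B$. There are now $B$ pixels, and the sum over the copies of $b$ follows the original iteration. Let $Z$ be the copies of the hot pixel.

*The reduction.* Give $\mathcal P_1$ the copies of the nodes of the first class, and give $\mathcal P_2$ all other pixels. Each processor can build its rows from its own vector, and the counts are fixed. The number of tubes is $4K+2S+2J+2\le D$.

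Deciding between the two cases determines the sign of $\langle u,v\rangle$. By Proposition 2.3.1, this takes at least $\frac12ST\log_2K\ge cKD\log K$ bits. □

**Corollary 2.5.1** *On these instances, suppose an algorithm approximates $\boldsymbol\lambda^K$ within $0.48$ in the $1$-norm, and each processor sends at most $D$ words of $O(\log K)$ bits per synchronization. Then the algorithm needs $\Omega(K)$ synchronizations.*

**Proof.** Processor $\mathcal P_2$ decides between the two cases by comparing its total over $Z$ with $1/2$. Each synchronization carries $O(D\log K)$ bits. □

# Chapter 3. Communication at High Accuracy

## 3.1 Introduction

The matrices of Chapter 2 were designed to be hard. We now take the sparsity pattern as given.

A *pattern* $G$ is a bipartite graph on pixels and tubes, without isolated vertices. Its edges are the positions of the nonzero entries of $P$, and each edge is assigned to one processor. Fix $\boldsymbol\lambda^0>0$. The entries and counts range over a nonempty open set $\mathcal U$ with compact closure in the positive orthant. We do not impose normalization here; in (1.1), row sums below $1$ amount to an additional tube with count zero. The task is to report every $\lambda_b^K$ with relative error at most $\delta$.

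A vertex is *shared* if it has edges on both processors. Put

$$
R_v=\begin{cases}2K,&v\text{ a tube},\\2K-1,&v\text{ a pixel}.\end{cases}
$$

At every iteration, the direct algorithm exchanges the two partial sums of each shared $\lambda_d^{*k}$ and each shared $M_b^k$. The last partial multiplier need only travel to the reporting processor. The algorithm thus sends $\sum_{v\text{ shared}}R_v$ numbers. By compactness, $\log_2(1/\delta)+O(1)$ bits per number suffice. Here and below, additive $O(1)$ terms in bit counts may depend on everything except $\delta$ and the algorithm.

## 3.2 Communication and the Mixed Hessian

For a real vector $c$, put

$$
F=\sum_bc_b\log\lambda_b^K.
$$

The *mixed Hessian* consists of the second derivatives of $F$ with respect to one entry of $\mathcal P_1$ and one entry of $\mathcal P_2$. Let $r(G)$ be its largest rank over all $c$ and all positive inputs.

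The next proposition is an analogue of Abelson's bound [1] for randomized algorithms with discrete messages. It uses the following theorem of Hörmander [10]. Let $\chi\in C_c^\infty(\mathbb R^r\times\mathbb R^r)$, and let $F$ be real and smooth near its support, with $\det\partial_u\partial_vF\ne0$ there. Then, for $\omega\ge1$,

$$
\left|\iint e^{i\omega F(u,v)}\chi(u,v)f(u)g(v)\,du\,dv\right|\le C\omega^{-r/2}\|f\|_2\|g\|_2. \tag{3.1}
$$

**Proposition 3.2.1** *Every randomized algorithm with relative error $\delta$ on $\mathcal U$ exchanges at least $r(G)\log_2(1/\delta)-O(1)$ bits.*

**Proof.** Let $r=r(G)>0$. Choose $c$ and an $r\times r$ minor of the mixed Hessian that is not identically zero. The minor is a rational function of the inputs, so it is nonzero somewhere in $\mathcal U$. Freeze all inputs there except the corresponding entries $u,v\in\mathbb R^r$. Let $\chi$ be a smooth probability density supported in a small box where the minor does not vanish.

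Take an algorithm of cost $W$, whose reported values we may assume positive. Fix its random bits so that it succeeds with $\chi$-probability at least $2/3$. Its messages divide the box into at most $2^W$ product sets $U_j\times V_j$.

Let $\tilde F$ be $F$ evaluated on the reported values. On each product set, $\tilde F=f_j(u)+g_j(v)$. For small $\delta$, success implies $|F-\tilde F|\le2\delta\|c\|_1$. With $\omega=1/(4\delta\|c\|_1)$, we get

$$
\operatorname{Re}\iint e^{i\omega(F-\tilde F)}\chi\ge\tfrac23\cos\tfrac12-\tfrac13>\tfrac15.
$$

By (3.1) and Cauchy–Schwarz, the integral has modulus at most

$$
C\omega^{-r/2}\sum_j(|U_j||V_j|)^{1/2}\le C'\delta^{r/2}2^{W/2}.
$$

Comparing the two bounds proves the claim. □

**Proposition 3.2.2** *If $H$ is a subgraph of $G$ without isolated vertices, then $r(G)\ge r(H)$.*

**Proof.** Take inputs and $c$ that attain $r(H)$, and put $c_b=0$ outside $H$. In the tubes of $H$, set the entries outside $H$ to zero. Give every other tube unit entries. Give it count $0$ if it contains a pixel of $H$, and count $1$ otherwise.

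The pixels of $H$ then evolve as they do for $H$ alone. All denominators $\lambda_d^{*k}$ stay positive, since every tube either contains a pixel of $H$ or has a positive count that keeps its own pixels positive. Hence $F$ is smooth near this input. A nonzero minor of order $r(H)$ remains nonzero at nearby positive inputs. □

## 3.3 Rank of the Mixed Hessian

Treat $\boldsymbol\lambda^1,\dots,\boldsymbol\lambda^K$ and $\boldsymbol\phi^0,\dots,\boldsymbol\phi^{K-1}$ as unknowns constrained by (1.1), and form the Lagrangian

$$
\mathcal L=\sum_bc_b\log\lambda_b^K
+\sum_{k,d}\alpha_d^k\Big(\sum_bp_{bd}\lambda_b^k-\frac{n_d^*}{\phi_d^k}\Big)
+\sum_{k,b}\beta_b^k\Big(\sum_dp_{bd}\phi_d^k-\frac{\lambda_b^{k+1}}{\lambda_b^k}\Big),
$$

where $0\le k<K$. In time order, the Jacobian of the constraints is triangular with nonzero diagonal. Stationarity therefore determines $\alpha$ and $\beta$ uniquely.

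The number $\alpha_d^k$ is the derivative of $F$ under an additive perturbation of $\lambda_d^{*k}$ in (1.1). Likewise $\beta_b^k$ is the derivative under an additive perturbation of $M_b^k$. Both are rational in the inputs and linear in $c$. Define

$$
\xi_b=(\lambda_b^0,\dots,\lambda_b^{K-1},\beta_b^0,\dots,\beta_b^{K-1})\in\mathbb R^{2K},
$$

$$
\zeta_d=(\alpha_d^1,\dots,\alpha_d^{K-1},\phi_d^0,\dots,\phi_d^{K-1})\in\mathbb R^{2K-1}.
$$

**Proposition 3.3.1** *Suppose all degrees of $G$ exceed $4K$. For all positive inputs and all $c$ outside a proper algebraic subset, any $2K$ of the vectors $\xi_b$ are linearly independent, and so are any $2K-1$ of the vectors $\zeta_d$.*

**Proof.** First consider a path $b,d,b',d'$ with its three entries equal to $1$. Put $s=\lambda_b^0+\lambda_{b'}^0$, and take $n_d^*=\rho s$ and $n_{d'}^*=(1-\rho)s$ with $0<\rho<1$. Then

$$
\lambda_b^k=\rho^k\lambda_b^0,\qquad
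\phi_{d'}^k=\frac{(1-\rho)s}{s-\rho^k\lambda_b^0}.
$$

Each of these two families is linearly independent as functions of $\rho$. For the second, the members with $k\ge1$ have distinct positive poles, and the member with $k=0$ has none.

Take $(c_b,c_{b'})=(1,0)$. Adding $\epsilon$ to $M_b^k$ raises $\lambda_b^{k+1}$ by $\epsilon\lambda_b^k$. Adding $\epsilon$ to $\lambda_{d'}^{*k}$ lowers $\lambda_{b'}^{k+1}$ by $\epsilon\phi_{d'}^k$ to first order. The next step gives

$$
\lambda_b^{k+2}=\frac{\rho s\,\lambda_b^{k+1}}{\lambda_b^{k+1}+\lambda_{b'}^{k+1}}
$$

and restores the total $s$. Every later step multiplies $\lambda_b$ by $\rho$. Therefore

$$
\beta_b^k=\frac1\rho-\frac{\rho^k\lambda_b^0}s,\qquad
\alpha_{d'}^k=\frac{\phi_{d'}^k}s\qquad(k\le K-2),
$$

while $\beta_b^{K-1}=1/\rho$ and $\alpha_{d'}^{K-1}=0$. For $(c_b,c_{b'})=(0,1)$, we have $\alpha_{d'}^{K-1}\ne0$. So the $\beta_b^k$ are independent as functions of $(\rho,c)$, and so are the $\alpha_{d'}^k$.

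Setting $c=0$ separates the $\lambda$ and $\phi$ coordinates from the $\alpha$ and $\beta$ coordinates in any linear relation. It follows that, as $(\rho,c)$ varies, $\xi_b$ spans $\mathbb R^{2K}$ and $\zeta_{d'}$ spans $\mathbb R^{2K-1}$.

Now take any $2K$ pixels of $G$, or any $2K-1$ tubes. Greedily extend them to vertex-disjoint paths of three edges, each starting at a chosen vertex. This is possible because the paths use at most $4K$ vertices on either side of $G$. Set to zero all other entries that meet the paths. Every remaining vertex keeps an edge, so all $\lambda_b^k$ and $\phi_d^k$ are positive.

The paths evolve independently. By the spanning property, their parameters can be chosen one path at a time so that the chosen vectors are independent. Their determinant is thus a nonzero rational function. There are only finitely many such determinants. □

The matrix $V$ in the next proof is a variant of the completion matrix of Singer and Cucuringu [16]. Random vertex orderings are used in rigidity theory by Villányi [19].

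**Proposition 3.3.2** *Let $H$ be a subgraph of $G$ with $|H|$ vertices, all of degree at least $q>4K$ in $H$. Suppose $S_B$ pixels and $S_D$ tubes have at least $q$ edges of $H$ on each processor. Every randomized algorithm that computes $\boldsymbol\lambda^K$ with relative error $\delta$ on $\mathcal U$ exchanges at least*

$$
\left(2KS_D+(2K-1)S_B-\frac{6K^2|H|}q\right)\log_2\frac1\delta-O(1)
$$

*bits.*

**Proof.** By Propositions 3.2.1 and 3.2.2, it suffices to bound $r(H)$. Work on $H$, with parameters as in Proposition 3.3.1 and all $c_b\ne0$.

Let $\mathcal H$ be the Hessian of $\mathcal L$ in all the unknowns and Lagrange multipliers. It is invertible because the constraint Jacobian is square and invertible. Since $\mathcal L$ is affine in $P$, implicit differentiation gives

$$
\nabla_P^2F=-\widetilde V\mathcal H^{-1}\widetilde V^T.
$$

Row $(b,d)$ of $\widetilde V$ is the gradient of

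$$
\frac{\partial\mathcal L}{\partial p_{bd}}=\sum_{k<K}(\lambda_b^k\alpha_d^k+\beta_b^k\phi_d^k).
$$

The columns for $\boldsymbol\lambda^K$ vanish. Delete them to obtain $V$, and let $\Sigma$ be the corresponding principal submatrix of $\mathcal H^{-1}$. Jacobi's identity for complementary minors gives

$$
\det\Sigma=\frac{\prod_b\big(-c_b/(\lambda_b^K)^2\big)}{\det\mathcal H}\ne0.
$$

Each vertex $v$ has $R_v$ columns in $V$. Row $(b,d)$ contains $\xi_b$ in the columns of $d$, $\zeta_d$ in the columns of $b$, and zeros elsewhere. Let $V_i$ consist of the rows held by $\mathcal P_i$. The mixed Hessian is $-V_1\Sigma V_2^T$, so Sylvester's inequality gives

$$
r(H)\ge\operatorname{rank}V_1+\operatorname{rank}V_2-\sum_vR_v.
$$

Order the vertices. Let $a_{iv}$ count the edges of $\mathcal P_i$ that join $v$ to an earlier vertex, and select $\min(R_v,a_{iv})$ of them for each $v$. The selected rows of $V_i$ are independent. Indeed, in a nontrivial vanishing combination, take the last $v$ whose selected rows have a nonzero coefficient. The columns of $v$ then give a dependence excluded by Proposition 3.3.1. Hence

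$$
r(H)\ge\sum_v\big[\min(R_v,a_{1v})+\min(R_v,a_{2v})-R_v\big]. \tag{3.2}
$$

Choose the order uniformly at random. Among any $q'\ge q$ neighbors of $v$, the number $a$ that precede $v$ is uniform on $\{0,\dots,q'\}$. Thus

$$
\mathbb E(R_v-a)_+=\frac{R_v(R_v+1)}{2(q'+1)}\le\frac{3K^2}q.
$$

If $v$ has at least $q$ edges on each processor, its term in (3.2) has expectation at least $R_v-6K^2/q$. Every other term is at least $-(R_v-a_{1v}-a_{2v})_+$, and so has expectation at least $-3K^2/q$. Summing proves the proposition. □

**Corollary 3.3.1** *Let the pattern be complete, let each processor hold at least $D$ entire rows, and let $D>9K^2$. For sufficiently small $\delta$, no algorithm attains relative error $\delta$ on $\mathcal U$ with $K-1$ synchronizations, if in each of them each processor sends at most $D$ words of $\log_2(1/\delta)+O(1)$ bits.*

**Proof.** Take $D$ rows from each processor, and put $q=D$. The coefficient in Proposition 3.3.2 is $2KD-18K^2$, which exceeds $2(K-1)D$. □

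**Corollary 3.3.2** *Consider an $L\times L$ pixel grid on the unit square and $L$ equally spaced views, each divided into parallel strips of width $2/L$. Join a pixel to a strip when its center lies in the strip, and discard empty strips. Give the rows for the left half of the image to $\mathcal P_1$ and the others to $\mathcal P_2$. If $L\to\infty$ and $K=o(L)$, then the direct algorithm has the least possible coefficient of $\log_2(1/\delta)$, up to a factor $1+o(1)$.*

**Proof.** There are $O(L^2)$ vertices and $\Theta(L^2)$ shared tubes. Put $q=\lceil\sqrt{KL}\,\rceil$.

A strip that meets one half of the square but contains fewer than $q$ of its pixels passes within $O(q/L)$ of a corner of that half. There are $O(qL)=o(L^2)$ such strips. So all but $o(L^2)$ shared tubes have at least $q$ entries on each processor.

Form $H$ by deleting the tubes with fewer than $q$ pixels in total. Each pixel keeps $\Omega(L)$ tubes, namely those passing within distance $1/4$ of the center of the square. Proposition 3.3.2 applies, and its error term is $O(K^2L^2/q)=o(KL^2)$. □

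# Chapter 4. Conclusions and Future Work

## 4.1 Conclusions

We have bounded the communication needed to compute the $K$-th EM-ML iterate from a distributed matrix, with no restriction on the local computations.

**Constant accuracy.** In the worst case, $\Omega(K)$ exchanges of a projection vector with $O(\log K)$-bit words are necessary, even for noise-free data and a uniform start. The square-root saving available for the Landweber iteration has no general counterpart for EM-ML. The constant in the bound is small and the matrices are artificial, so the savings observed in [13] are consistent with it.

**High accuracy.** For a given pattern with variable entries, the direct algorithm is asymptotically optimal under the conditions of Corollary 3.3.2. Under those of Corollary 3.3.1, not even one synchronization can be omitted. Some restriction on $K$ is needed, since for large $K$ it is cheaper to send the matrix itself.

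Both results concern the iterate. They do not limit methods that reach a comparable likelihood with a different image. They also do not apply when every processor can regenerate all of $P$ from a short description.

## 4.2 Future Work

The two results leave open the cost of constant accuracy on the matrices of physical scanners. The construction in Chapter 2 relies on pixels that decay and later return with large multipliers. It would be useful to know whether a condition such as $\max_bM_b^k\le1+O(\log B/k)$, which processors can monitor during a run, permits $o(K)$ synchronizations.

We have also not estimated the additive constant in Proposition 3.3.2. An estimate would show at what precision the bound takes effect for a particular scanner.
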